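# Colour condensation in mean-field vectorial spin models: exact free energies and the location of jamming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-body, continuous-spin version of Yoshino's $M$-component model on random regular graphs of connectivity $c\simeq\alpha M$, taking $N\to\infty$ and then $M\to\infty$. We prove an exact formula for the equilibrium free energy of the disorder-free model at every $\alpha$, for all Boltzmann factors that are non-increasing in the modulus of the scalar product and positive near zero. The formula has a variational parameter absent from the replica solution: a spin can store part of its length in a proper colouring of the graph. For the quadratic potential with gap parameter $\delta\ge0$ and $\alpha>1$, this gives a new phase transition.

For the hardcore potential, the constraints are satisfiable for all $\delta\ge0$ and all $\alpha$, contrary to the predicted SAT/UNSAT line. When the loops of the lattice are closed with random signs, we determine exactly where in the quadrant $\alpha,\delta>0$ the formula gives the entropy. The liquid then ends on the predicted glass line for $0<\delta\le0.43$, and at an earlier condensation transition for $\delta\ge0.85$. For $\alpha\ge15$ it jams exactly at $\delta=0$. Without signs we prove the same lower bound, and upper bounds that match as $\alpha\to\infty$.

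## 1 Introduction

Mean-field spin models have shaped much of the theory of glasses and of jamming [2,3]. Most of them contain quenched disorder, which real glass formers lack. Yoshino [1] proposed a family of models without it. Vectors with $M$ components sit on a tree-like lattice of connectivity $\alpha M$ and interact through a non-linear function of their scalar products. With a hardcore potential this is a continuous colouring problem: adjacent vectors must be separated by an angle fixed by a parameter $\delta$. The replica solution at $M\to\infty$ predicts a liquid, a glass transition on a line $\alpha_{\rm c}(\delta)$, and a jamming or SAT/UNSAT transition on a line $\alpha_{\rm j}(\delta)$.

That solution describes isotropic states, and its stability was tested against collinear crystals. It leaves open what the equilibrium free energy is, and where solutions really cease to exist.

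We address these questions for two-body interactions between continuous spins. The lattice has a proper colouring with $O(M/\ln M)$ colours. Assign one spin component to each colour, and let every spin put a fraction $1-\theta$ of its squared length on the component of its own colour. Its neighbours do not see this part. All scalar products on edges shrink by a factor $\theta$, at an entropic cost of $\frac12\ln(1/\theta)$ per component. We call these *condensed states*. If $\psi$ is the Boltzmann factor of an edge and $\xi$ is a standard Gaussian, they suggest the free entropy

$$
s_*=\max_{0<\theta\le1}s(\theta),\qquad s(\theta)=\frac12\ln\theta+\frac\alpha2\ln\mathbb E\,\psi(\theta\xi).\tag{1}
$$

The liquid of [1] is $\theta=1$. The main work is to show that no other state does better, and to decide when (1) is attained. We obtain three results.

* For the disorder-free model with even $\psi$, non-increasing in $|x|$ and positive near zero, (1) is exact for all $\alpha$ (Theorem 1). This also solves the quadratic potential of [1] for all $\delta\ge0$.
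* For the hardcore potential with $\delta>0$ and random signs on the edges, (1) is exact if and only if $(\alpha,\delta)$ lies outside an explicit region (Theorem 2). The signs can be gauged away on any tree, so they do not affect the predictions of [1].
* For the disorder-free hardcore model, (1) is a lower bound outside the same region. We determine the entropy at fixed $\delta>0$, and the jamming point, up to errors that vanish as $\alpha\to\infty$ (Theorem 3).

The closest earlier study is that of Concetti [4], who treated the quadratic potential at $\delta=0$ and finite $M$ by the replica symmetric method and noted its relation to the Potts antiferromagnet. A Bose–Einstein type condensation is known for large-$M$ spin glasses with the linear potential [5]. The scaling $c\propto M$ has since been used in inference [6], and the one-body case, the spherical perceptron, now has a rigorous variational formula for bounded continuous potentials [7]. In unbounded dimension, vector colourability of random regular graphs is governed by a spectral bound [8]. At $c=\alpha M$ that bound excludes $\delta<-2/\sqrt\alpha$; for large $\alpha$ we exclude $\delta<-C\ln\alpha/\alpha$. We know of no earlier rigorous solution of the two-body continuous-spin model with a non-linear potential in this limit.

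Our main upper bound rests on a rearrangement inequality of Cordero-Erausquin, Fradelizi, Paouris and Pivovarov [9]. The use of operator norms to control moments comes from Galanis, Štefankovič and Vigoda [10], and the boosting of a weak second moment by concentration from Frieze [11]. The spectral obstruction in Sec. 6.3 is in the spirit of Shriver [12].

The paper is organized as follows. Sec. 2 defines the model. Sec. 3 constructs the condensed states, and Sec. 4 evaluates the annealed free energy. Sec. 5 treats even potentials and the quadratic potential, and Sec. 6 the hardcore potential. Sec. 7 concludes. Three technical lemmas are proved in the appendices.

## 2 Vectorial spin model

### 2.1 Generic model

Let $G$ be a uniformly random simple $c$-regular graph on $N$ vertices, where $c=c(M)$ and $c/M\to\alpha\in(0,\infty)$. The spins $S_i\in\mathbb R^M$ satisfy $|S_i|^2=M$, and $\sigma$ is the uniform probability measure on this sphere. For an edge $e=ij$ put

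$$X_e=J_e\,\frac{S_i\cdot S_j}{\sqrt M}.$$

The gap of [1] is $\delta-X_e$, so a potential $V\ge0$ gives the Boltzmann factor $\psi(x)=e^{-\beta V(\delta-x)}\in[0,1]$. We study

$$Z=\int\prod_e\psi(X_e)\,d\sigma^{\otimes N},\qquad F=\frac{\ln Z}{NM}$$

in two versions.

* **Disorder-free model:** $J_e=1$.
* **Twisted model:** the $J_e$ are independent uniform signs.

On any subtree the signs can be removed by flipping spins, so they only specify how the loops are closed. For even $\psi$ the two models coincide.

"With high probability" (whp) refers to $N\to\infty$ at fixed $M$. We write $F\lesssim f$ if, for every $\varepsilon>0$ and all sufficiently large $M$, whp $F\le f+\varepsilon$. We define $F\gtrsim f$ likewise, and write $F\to f$ if both hold.

### 2.2 Potentials and replica predictions

The quadratic potential is $V(r)=r^2/2$. At $\delta=0$ it is predicted to stay paramagnetic at all positive temperatures [1].

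The hardcore potential has $\psi(x)=\mathbf 1\{x\le\delta\}$. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. The liquid pressure and the glass line of [1] are

$$\Pi(\delta)=\frac{\phi(\delta)}{\Phi(\delta)},\qquad\alpha_{\rm c}(\delta)=\Pi(\delta)^{-2}.$$

The predicted jamming line is finite for every $\delta$, with $\alpha_{\rm j}(0)\simeq6.73$.

### 2.3 Notation and standard facts

$D$ denotes relative entropy. We often use the variational inequality $\int f\,d\nu\le D(\nu\|\mu)+\ln\int e^f d\mu$. Constants $C$ do not depend on $M$ or $N$.

We compute in the configuration model, a uniform pairing of $cN$ half-edges. It is simple with probability bounded below, so whp statements transfer to $G$ [13].

Let $\xi_M$ be one coordinate of a uniform spin. We need three facts about the sphere.

**(S1)** One or two coordinates of a uniform spin are within $O(1/M)$ of independent standard Gaussians in total variation [14].

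**(S2)** Any law $\pi$ can be coupled with $\sigma$ so that the mean squared geodesic distance is at most $4D(\pi\|\sigma)$, for $M\ge4$ [15].

**(S3)** A kernel $w(x\cdot y/\sqrt M)$ acts as a scalar on the spherical harmonics of each degree. The scalar is $\mathbb Ew(\xi_M)$ in degree 0 and $\mathbb E[\xi_Mw(\xi_M)]/\sqrt M$ in degree 1. In higher degrees its modulus is at most $2\|w(\xi_M)\|_2/M$. Indeed, the Hilbert–Schmidt norm is $\|w(\xi_M)\|_2$, and those eigenspaces have dimension at least $M^2/4$.

## 3 Condensed states

### 3.1 Storing length in a colouring

Let $\lambda$ be the uniform probability measure on the *ball* $|x|^2\le M$. The partition function of *soft spins* is

$$Y_M(\psi)=\int\prod_e\psi(X_e)\,d\lambda^{\otimes N},$$

where self-loops, if any, are omitted.

For large $c$, whp $G$ has a proper colouring with $k=\lceil c/\ln c\rceil$ colours [16]. This lets spins of fixed length simulate soft spins.

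**Lemma 1.** *Let $\psi'\ge0$ have compact support, and suppose that $\psi'(t)\le\psi(t')$ whenever $|t-t'|\le\eta$, for some $\eta>0$. If $G$ is $k$-colourable and $M$ is large, then for any signs*

$$Z\ge e^{-o(M)N}\,Y_{M-k}(\psi').$$

*Proof.* Put $m=M-k$ and $a=1/\ln M$. Write $S_i=(x_i,u_i)$, with $x_i\in\mathbb R^m$, $|x_i|^2\le m$ and $u_i\in\mathbb R^k$. Take all coordinates of $u_i$ in $[-a,a]$, except the one indexed by the colour of $i$. That coordinate is positive and is fixed by $|S_i|^2=M$.

On an edge, the two colour coordinates contribute at most $2a\sqrt M$ to $|u_i\cdot u_j|$. Choose the small coordinates uniformly, one vertex at a time. By Hoeffding's inequality, the other $k-2$ coordinates contribute more than $a\sqrt M$ with conditional probability at most

$$2e^{-M/(2ka^2)}\le\frac1{2c}.$$

So a fraction at least $2^{-N}$ of the choices has $|u_i\cdot u_j|\le3a\sqrt M$ on every edge. For these choices and large $M$,

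$$\psi(X_e)\ge\psi'(J_e\,x_i\cdot x_j/\sqrt m).$$

Surface measure dominates Lebesgue measure in the $M-1$ free coordinates. The ball in $\mathbb R^m$ has volume $(2\pi e)^{m/2}e^{O(\ln M)}$, and the sphere has area $(2\pi e)^{M/2}e^{O(\ln M)}$. The total loss per vertex is therefore $e^{O(k\ln\ln M)}=e^{o(M)}$. ∎

### 3.2 Stability of the soft-spin partition function

**Lemma 2.** *Suppose $0\le\psi\le1$ and $\psi\ge\psi_0>0$ on $[-\delta_0,\delta_0]$, where $0<\delta_0\le1$. Deleting an edge multiplies $Y=Y_M(\psi)$ by a factor in $[1,L]$, with $L$ independent of $N$. If $\psi$ is even and non-increasing in $|x|$, one can take $L=\sqrt M/(\psi_0\delta_0)$. Consequently*

$$\mathbb P\big(|\ln Y-\mathbb E\ln Y|>t\big)\le2\exp\Big(-\frac{t^2}{4cN\ln^2L}\Big),\tag{2}$$

*and $\psi_\tau=(1-\tau)\psi+\tau$ satisfies*

$$Y_M(\psi_\tau)\le(1+\tau L)^{cN/2}\,Y_M(\psi).\tag{3}$$

*Proof.* Confining one endpoint to $|x|\le\delta_0$ makes all its edge factors at least $\psi_0$. This gives $L=\psi_0^{-c}(\sqrt M/\delta_0)^M$.

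In the even case, write every other factor as a mixture of indicators of symmetric intervals, and fix all spins but one endpoint of $e$. That spin is then uniform on a symmetric convex set. So $X_e$ has an even unimodal law on $[-\sqrt M,\sqrt M]$, and $\mathbb P(|X_e|\le\delta_0)\ge\delta_0/\sqrt M$.

Now expose the edges and their signs one at a time. Two outcomes of a step can be coupled so that the final graphs differ in at most two edges. Azuma's inequality gives (2). Expanding $\prod_e(\psi+\tau)$ over sets of deleted edges gives (3). ∎

By (3), we may work with strictly positive factors and send $\tau\to0$ at fixed $M$.

## 4 Annealed free energy

### 4.1 Free-energy functional

Label the vertices from a finite alphabet. Let $\mu$ be the empirical law of the labels, and $\nu$ the empirical law of label pairs on oriented edges. We call $\nu$ the *type*. By Stirling's formula, a fixed labelling has a given feasible type with probability

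$$\exp\Big(-\frac{cN}2D(\nu\|\mu\otimes\mu)+O(\ln N)\Big).\tag{4}$$

If the type also records signs, $\mu\otimes\mu$ is multiplied by the uniform law on signs.

Now let $\lambda$ be any probability measure on a compact metric space, and $K\ge0$ a symmetric kernel. For a symmetric $\nu$ with marginal $\mu$, define

$$B(\nu)=-D(\mu\|\lambda)+\frac c2\Big(\int\ln K\,d\nu-D(\nu\|\mu\otimes\mu)\Big).$$

**Lemma 3.** *Let $K$ be continuous and positive, let $\Gamma$ be a weakly closed set of laws, and let $\mu_N$ be the empirical law of $x_1,\dots,x_N$. The limit points of*

$$\frac1N\ln\mathbb E\int\mathbf 1\{\mu_N\in\Gamma\}\prod_{e=ij}K(x_i,x_j)\,d\lambda^{\otimes N}$$

*lie between $\sup_{\mu\in\operatorname{int}\Gamma}B(\nu)$ and $\sup_{\mu\in\Gamma}B(\nu)$. Here the product includes self-loops.*

*Proof.* Cut the space into cells of diameter at most $\eta$, so small that $\ln K$ oscillates by at most $\eta$ on each product of cells. By (4), cell labellings of type $\nu$ contribute $\exp(NB(\nu)+O(\eta cN)+O(\ln N))$, where $\nu$ is spread over cells according to $\lambda$. There are polynomially many types, and they become dense as $N\to\infty$.

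Passing to cells does not increase relative entropies, which gives the lower bound. Compactness and lower semicontinuity of $D$ give the upper bound as $\eta\to0$. ∎

The variational inequality bounds $B$ in two ways:

$$B(\nu)\le-D(\mu\|\lambda)+\frac c2\ln\iint K\,d\mu\,d\mu,\tag{5}$$

$$B(\nu)\le\frac c2\ln\|K\|,\tag{6}$$

where $\|K\|$ is the operator norm from $L^{c/(c-1)}(\lambda)$ to $L^c(\lambda)$. For (6), let $p=d\mu/d\lambda$ and apply the inequality to $\ln[K(x,y)p(x)^{-1/c}p(y)^{-1/c}]$. This gives $B\le\frac c2\ln\langle g,Kg\rangle$, where $g=p^{1-1/c}$ has unit norm.

### 4.2 Reduction to radial densities

Call $\psi:\mathbb R\to[0,1]$ *symmetric repulsive* if it is even, non-increasing on $[0,\infty)$, and positive on a neighbourhood of zero. For such $\psi$ put

$$w(\theta)=\mathbb E\psi(\theta\xi_M),\qquad A=\max_{0<\theta\le1}\Big(\frac M2\ln\theta+\frac c2\ln w(\theta)\Big).$$

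By (S1), $A/M\to s_*$.

**Lemma 4.** *For symmetric repulsive $\psi$, the kernel $K(x,y)=\psi(x\cdot y/\sqrt M)$ on the ball satisfies*

$$\frac c2\ln\|K\|\le A+\ln(2+2|A|).$$

*Proof.* For bounded $g\ge0$,

$$\|Kg\|_c^c=\int W(x_1,\dots,x_c)\prod_{l=1}^c g(x_l)\,d\lambda(x_l),\qquad W=\int\prod_{l=1}^c\psi\Big(\frac{x_l\cdot y}{\sqrt M}\Big)d\lambda(y).\tag{7}$$

The function $W$ is a mixture of functions $\lambda\{y:|x_l\cdot y|\le a_l\text{ for all }l\}$.

We use Theorem 4.2(i) of [9]. Let $\mathcal C\subset\mathbb R^c$ be an origin-symmetric convex body, and let $x_1,\dots,x_c$ be independent with bounded densities. The theorem states that the expected measure of the polar of $[x_1\cdots x_c]\,\mathcal C$, for any radially non-increasing measure, does not decrease when the densities are replaced by their symmetric decreasing rearrangements.

Take $\mathcal C=\operatorname{conv}\{\pm e_l/a_l\}$. It follows that only radial $g$ need be considered. For these, $K$ can be replaced by $w(|x||y|/M)$, and Hölder's inequality gives

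$$\|K\|^c\le\int_0^1w(\theta)^c\,M^2\theta^{M-1}\ln(1/\theta)\,d\theta .$$

Here we used the density of $\theta=|x||y|/M$ under $\lambda\otimes\lambda$.

Split the integral at $\theta=e^{2A/M}$. Below this point use $w\le1$, and above it use $w^c\theta^M\le e^{2A}$. The result is at most $e^{2A}(1+2|A|+2A^2)$. ∎

For symmetric repulsive $\psi$, shortening the spins increases every factor, so $Z\le Y_M(\psi)$. Approximate $\psi$ from above by continuous positive functions of the same class. Lemma 3, (6), Lemma 4 and Markov's inequality then give

$$F\lesssim s_*.\tag{8}$$

The same first-moment bound applies to the twisted hardcore model with $\delta>0$. Averaging over the signs replaces $\psi$ by

$$\bar\psi_\delta(x)=\tfrac12+\tfrac12\mathbf 1\{|x|\le\delta\},$$

which is symmetric repulsive and has the same function $s(\theta)$.

## 5 Even potentials

### 5.1 Exact free energy

**Theorem 1.** *In the disorder-free model, $F\to s_*$ for every $\alpha>0$ and every symmetric repulsive $\psi$.*

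*Proof.* The upper bound is (8). For the lower bound, approximate $\psi$ from below and apply Lemma 1. It then suffices to show that whp $\ln Y_M(\psi)\ge N(A-o(M))$ for continuous symmetric repulsive $\psi$.

By (3) with $\tau=1/(LM)$, we may replace $\psi$ by $\psi_\tau$. Let $Y^\circ\le Y$ include the factors of self-loops.

Choose $\theta$ attaining $A$, and define $\nu$ as follows. The two radii are independent, each distributed as for a uniform point in the ball of radius $\sqrt{\theta M}$. The two directions, viewed as spins $S,S'$, have density $\psi(\theta S\cdot S'/\sqrt M)/w(\theta)$. Monotonicity of $\psi$ gives $B(\nu)\ge A$. Hence

$$\mathbb EY^\circ\ge e^{NA-o(N)}.$$

The square of $Y^\circ$ is a partition function with kernel $K\otimes K$. Since $c/(c-1)\le c$, Minkowski's integral inequality gives $\|K\otimes K\|\le\|K\|^2$. By (6) and Lemma 4,

$$\mathbb E(Y^\circ)^2\le e^{2NA+CN\ln M}.$$

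The Paley–Zygmund inequality shows that $\ln Y\ge NA-o(N)$ with probability at least $e^{-C'N\ln M}$.

Now use (2) with $\ln L=O(\ln M)$ and $t=NM^{2/3}$. Its right side is at most $2\exp(-NM^{1/3}/(C\ln^2M))$, which is smaller than that probability for large $M$. Thus whp $\ln Y\ge N(A-3M^{2/3})$. ∎

### 5.2 Quadratic potential

**Corollary 1.** *For the disorder-free model with $V(r)=r^2/2$, any $\delta\ge0$ and any $\alpha,\beta>0$,*

$$F\to\begin{cases}-\dfrac\alpha4\ln(1+\beta),&\beta(\alpha-1)\le1,\\[3mm]-\dfrac14\ln\big(\beta(\alpha-1)\big)-\dfrac\alpha4\ln\dfrac\alpha{\alpha-1},&\beta(\alpha-1)>1.\end{cases}$$

*Proof.* For $\delta=0$ we have $s(\theta)=\frac12\ln\theta-\frac\alpha4\ln(1+\beta\theta^2)$. The maximum is at $\theta=1$ in the first case and at $\theta^2=1/(\beta(\alpha-1))$ in the second.

Let $\delta>0$. For the lower bound, reserve one more coordinate in Lemma 1, and hold it within $1/M$ of $\sqrt\delta\,M^{1/4}$ at every vertex. This adds $\delta+o(1)$ to each $X_e$ at negligible cost.

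For the upper bound, multiplying spins by factors in $[1-M^{-2},1]$ changes each $\ln\psi(X_e)$ by $O(1/M)$. Hence $Z\le e^{O(N\ln M)}Y_M(\psi)$. The function $W$ in (7) is even in $\delta$, and log-concave in $\delta$ by Prékopa's theorem. So $W$, and with it $\|K\|$, is largest at $\delta=0$. ∎

For $\alpha>1$ there is thus a phase transition at $T=\alpha-1$. The specific heat per component, computed from the limiting free energy, jumps from $1/(4\alpha)$ to $1/4$. It keeps this value, which is that of a purely quartic mode, at all lower temperatures.

## 6 Hardcore potential

### 6.1 Phase diagram

For $\delta>0$ put $y=\delta/\theta\ge\delta$. Then

$$s=\frac12\ln\frac\delta y+\frac\alpha2\ln\Phi(y),\qquad\frac{ds}{dy}=\frac{\alpha y\Pi(y)-1}{2y}.\tag{9}$$

We have $(y\Pi)'=\Pi\,[1-y(y+\Pi)]$, and $y+\Pi(y)$ is increasing. So $y\Pi(y)$ increases up to $y_1=0.839\ldots$, where it equals $1/3.395\ldots$, and then decreases. Define

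$$\mathcal G=\{(\alpha,\delta):\ \delta>0,\ \alpha>\alpha_{\rm c}(\delta),\ \theta=1\text{ is the only maximizer of }s\}.$$

This is a thin region. In it $\alpha\delta\Pi(\delta)\le1<\alpha\Pi(\delta)^2$, so $\delta<\Pi(\delta)$ and hence $\delta<0.51$. Comparison with $y=\sqrt{2\ln\alpha}$ also gives $\delta\le C\sqrt{\ln\alpha}\,(0.7)^\alpha$ for large $\alpha$.

**Theorem 2 (twisted model).**

1. *If $\delta>0$ and $(\alpha,\delta)\notin\mathcal G$, then $F\to s_*$.*
2. *If $(\alpha,\delta)\in\mathcal G$, then $F\lesssim s_*-\varepsilon$ for some $\varepsilon>0$.*
3. *For large $M$, the constraints are whp satisfiable if $\delta\ge0$. They are whp unsatisfiable if $\delta<0$ and $\alpha\ge15$.*

**Theorem 3 (disorder-free model).**

1. *If $\delta>0$ and $(\alpha,\delta)\notin\mathcal G$, then $F\gtrsim s_*$. For $\delta\ge0$ and large $M$, the constraints are whp satisfiable.*
2. *There are absolute constants $\alpha_0,C$ such that the following holds for $\alpha\ge\alpha_0$ and large $M$. The constraints are whp unsatisfiable if $\delta<-C\ln\alpha/\alpha$. If $\delta\ge1/\ln\alpha$, then whp*

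$$\Big|F-\frac12\ln\min\Big(1,\frac\delta{\sqrt{2\ln\alpha}}\Big)\Big|\le C\,\frac{\ln\ln\alpha}{\ln\alpha}.$$

In the twisted model the liquid therefore ends in two different ways.

For $0<\delta\le0.43$ we have $\alpha_{\rm c}(\delta)<3.39$. The liquid entropy $\frac\alpha2\ln\Phi(\delta)$ is exact up to $\alpha_{\rm c}(\delta)$ and fails immediately beyond it.

For $\delta\ge0.85$ the entropy is $s_*$ for all $\alpha$. The liquid ends at $\alpha=1/(\delta\Pi(\delta))$, before the predicted glass line. At $\delta=1$ these two values are $3.48$ and $12.1$. Beyond the transition, the pressure $\frac2\alpha\partial_\delta s_*$ equals $1/(\alpha\delta)$. By Theorem 3, the liquid is not the equilibrium state of the disorder-free model there either.

### 6.2 Liquid and condensed phases

We prove $F\gtrsim s_*$ outside $\mathcal G$ for both models. Together with (8), this gives Theorem 2(1).

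For a function $g$, let $R_g(r)$ be the covariance of $g(\xi)$ and $g(\xi')$, for standard Gaussians with correlation $r$. The Hermite expansion gives $R_g(r)=\sum_{j\ge1}\hat g_j^2r^j$. Put $h=g-\mathbb Eg(\xi_M)$, and for a law $\pi$ on the sphere define

$$H\pi(y)=\int h(x\cdot y/\sqrt M)\,d\pi(x).$$

**Lemma 5** (Appendix A). *Let $g$ be smooth with compact support. Suppose that $R_g(r)\le\kappa\ln\frac1{1-r}$ on $[0,1)$, and let $\kappa'>\kappa$. For large $M$ and every $\pi$,*

$$\|H\pi\|_{L^2(\sigma)}^2\le\frac{2\kappa'}M\,D(\pi\|\sigma).$$

The hypothesis always holds with $\kappa=R_g(1)$.

Fix $\theta$, let $y=\delta/\theta$, and let $R$ be the covariance function of $\mathbf 1\{t\le y\}$. We claim that $F\gtrsim s(\theta)$ whenever

$$\alpha\sup_{0\le r<1}(1-r)R'(r)<\Phi(y)^2.\tag{10}$$

**Second moment.** Choose a smooth $g$ with values in $[0,1]$ and compact support in $(-\infty,y)$, close to the indicator in Gaussian $L^2$. By the Hermite expansion, $|R_g(r)-R(r)|/r$ is uniformly small. So Lemma 5 applies with $\alpha\kappa'<(\mathbb Eg(\xi))^2$.

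Let $\rho$ be any coupling of $\sigma$ with itself, and let $(x_1,x_2)$ and $(y_1,y_2)$ be independent samples from it. Let $\pi_{x_1}$ be the law of $x_2$ given $x_1$, and $\pi'_{y_2}$ the law of $y_1$ given $y_2$. Conditioning on $(x_1,y_2)$ gives

$$\mathbb E\Big[h\Big(\frac{x_1\cdot y_1}{\sqrt M}\Big)h\Big(\frac{x_2\cdot y_2}{\sqrt M}\Big)\Big]=\mathbb E\big[H\pi'_{y_2}(x_1)\,H\pi_{x_1}(y_2)\big]\le\frac{2\kappa'}MD(\rho\|\sigma\otimes\sigma).\tag{11}$$

The last step uses Cauchy–Schwarz, Lemma 5 and the chain rule for $D$. The same bound holds if both arguments of $h$ change sign.

Let $Z_\eta$ be the spherical partition function with factor $g_\tau=(1-\tau)g+\tau$, restricted to empirical laws within distance $\eta$ of $\sigma$. Put $v=\mathbb Eg_\tau(\xi_M)$. The sign-averaged kernel has constant row integrals $v$, so Lemma 3 gives

$$\mathbb EZ_\eta\ge v^{cN/2}e^{-o(N)}.$$

By (5), (11) and compactness, the exponential rate of $\mathbb EZ_\eta^2$ has a limit as $\eta\to0$ that is at most

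$$\sup_{D\ge0}\Big[-D+\frac c2\ln\Big(v^2+\frac{2\kappa'D}M\Big)\Big]=c\ln v.$$

The equality holds because $c\kappa'\le Mv^2$ for large $M$. By Paley–Zygmund, for every $\varepsilon>0$ the unrestricted partition function exceeds $v^{cN/2}e^{-\varepsilon N}$ with probability at least $e^{-\varepsilon N}$.

Take a continuous $\psi'$ with values in $[0,1]$ and compact support in $(-\infty,\delta)$, equal to 1 near $\{0\}\cup\theta\operatorname{supp}g$. Restrict the soft spins to radii in $[1-1/M,1]\sqrt{\theta M}$. This shows that $Y_M(\psi'_\tau)$ is at least $(\theta^{M/2}/2)^N$ times the above partition function. Taking $\varepsilon$ and $\tau$ small at fixed $M$, (2) and (3) give whp

$$\frac1N\ln Y_M(\psi')\ge\frac M2\ln\theta+\frac c2\ln\mathbb Eg(\xi_M)-3.$$

Lemma 1 now proves the claim.

**Verification of (10).** We have $R'(r)=e^{-y^2/(1+r)}/(2\pi\sqrt{1-r^2})$. With $u=(1-r)/(1+r)$, this gives

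$$\frac{(1-r)R'(r)}{\Phi(y)^2}=\Pi(y)^2\sqrt u\;e^{y^2(1-u)/2}.$$

For $y\le1$ the supremum is $\Pi(y)^2$. For $y\ge1$ it is $\Pi(y)/(y\sqrt{2\pi e}\,\Phi(y))\le y\Pi(y)/3$.

Let $y$ be the largest maximizer of (9), so that $\alpha y\Pi(y)\le1$.

* If $y\ge1$, then (10) holds.
* If $\delta<y<1$, then $y$ is an interior maximum, so $y\ge y_1>\Pi(0)$. Thus $\alpha\Pi(y)^2=\Pi(y)/y<1$.
* If $y=\delta<1$, then $\alpha\Pi(\delta)^2\le1$, because $(\alpha,\delta)\notin\mathcal G$. So (10) holds for all slightly larger $y$, which suffices by continuity. ∎

### 6.3 Instability beyond the glass line

For a spin configuration, let $P_{\rm e}$ and $P_{\rm p}$ be the empirical laws of $S_i\cdot S_j/\sqrt M$ over edges and over all $N^2$ ordered pairs. The next lemma says that no configuration can make them very different.

**Lemma 6** (Appendix B). *Let $\alpha\ge1$ and let $M$ be large. Whp the following holds for every configuration, every $t\ge1/\alpha$ and every half-line $I$, with $t$-neighbourhood $I^t$:*

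$$P_{\rm p}(I)\le C\big(P_{\rm e}(I^t)+\eta(t)\big),\qquad P_{\rm e}(I)\le C\big(P_{\rm p}(I^t)+\eta(t)\big).$$

*Here $C$ is absolute and $\eta(t)=\dfrac{\ln(2\alpha(1+t^2))}{\alpha(1+t^2)}$.*

We now prove Theorem 2(2). Fix $(\alpha,\delta)\in\mathcal G$, and write $p=\Phi(\delta)$ and $\Pi=\Pi(\delta)$. Then $s_*=\frac\alpha2\ln p$ and $\alpha>\pi/2$. Since $\delta<y_1$, (9) forces $\alpha\delta\Pi<1$. Hence $\theta=1$ remains the maximizer for some $\alpha'>\alpha$.

Call a signed graph *typical* if it is simple, satisfies Lemma 6, and has a signed adjacency matrix of norm at most $2\sqrt c$. That norm is whp at most $2\sqrt{c-1}+o(1)$ [17], so $G$ is whp typical. On a typical graph every configuration has

$$\text{mean of }X_e\text{ over edges}\ \ge\ -2\sqrt{M/c}.\tag{12}$$

Suppose the assertion fails. Then along a sequence $M\to\infty$, for infinitely many $N$,

$$\mathbb E[Z;\text{typical}]\ge e^{N(Ms_*-o(M))}.$$

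We will construct a typical graph violating (12). Below, $o(1)$ refers to $M\to\infty$.

**Step 1: a dominant type.** Cut the sphere into cells of diameter at most $1/M$, as small as needed below. Identify types with measures that are uniform within cells. For a signed type $\nu$ with vertex marginal $\mu$, let $\nu_\times$ be the product of $\mu\otimes\mu$ with a uniform sign. Let $Q_\nu$ be the law of the signed pairing conditioned on having type $\nu$.

By (4), some $\nu$ supported on $\{X\le\delta'\}$, where $\delta'=\delta+2/M$, satisfies

$$-D(\mu\|\sigma)-\frac c2D(\nu\|\nu_\times)+\frac1N\ln Q_\nu(\text{typical})\ge\frac c2\ln p-o(M).$$

Sum out the sign and give the two spins independent radii distributed as under $\lambda$. This bounds the first two terms by a value of $B$ for the kernel $\bar\psi_{\delta'}$ on the ball. By (6) and Lemma 4, their sum is at most $\frac c2\ln p+o(M)$. The same bound holds with $c$ replaced throughout by $\lfloor\alpha'M\rfloor$. These inequalities together give

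$$D(\mu\|\sigma)=o(M),\qquad D(\nu\|\nu_\times)=-\ln p+o(1),\qquad Q_\nu(\text{typical})\ge e^{-o(M)N}.\tag{13}$$

**Step 2: the type is nearly that of the liquid.** By (S2), couple $S\sim\mu$ with $\tilde S\sim\sigma$ so that $\Delta=S-\tilde S$ has $\mathbb E|\Delta|^2\le\omega M$, with $\omega\to0$. We may take the coupling uniform on products of cells. Extend $\nu$ and $\nu_\times$ by sampling $\tilde S$ given $S$ at both ends, and put $\tilde X=J\tilde S\cdot\tilde S'/\sqrt M$.

Let $z=\Delta+\omega^{1/4}\zeta$, with $\zeta$ an independent standard Gaussian vector. The mutual information between $\tilde S$ and $z$ is at most $M\sqrt\omega/2$. Under $\nu_\times$, a second-moment computation gives

$$X-\tilde X-J\chi\to0\ \text{ in }L^2,\qquad\chi=z\cdot z'/\sqrt M.$$

Apply Lemma 5 to the law of $\tilde S$ given $z$. For every test function $g$, the conditional mean of $h(\tilde S\cdot\tilde S'/\sqrt M)$ given $(z,z')$ tends to zero in $L^2$. So this scalar product is conditionally asymptotically standard Gaussian, and

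$$\nu_\times(X\le\delta')=\tfrac12\,\mathbb E\big[\Phi(\delta-\chi)+\Phi(\delta+\chi)\big]+o(1).$$

The left side is at least $p-o(1)$ by (13). The bracket is strictly decreasing in $|\chi|$, because $\delta>0$. Thus $\chi\to0$ in probability and the left side tends to $p$.

By (13) and Pinsker's inequality, $\nu$ is within $o(1)$ in total variation of $\nu_\times(\cdot\mid X\le\delta')$, and hence of

$$\tilde\nu=\nu_\times(\cdot\mid\tilde X\le\delta).$$

The laws $\nu$ and $\tilde\nu$ have the same vertex marginal, since $\tilde S$ is uniform.

**Step 3: coupling the graphs.** Give each vertex a second label, the cell of $\tilde S$, drawn independently given its first. On a simple graph the refined type converges to the extended $\nu$. By averaging, the last bound in (13) holds for some such refined labelling and type.

Take a pairing of this type. Re-pair an $o(1)$ fraction of its edges to obtain one of type $\tilde\nu$, up to rounding. Apply to both pairings the same uniform permutation of the half-edges within each label class. This produces samples from $Q_\nu$ and $Q_{\tilde\nu}$ that differ in $o(cN)$ edges.

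A transposition changes the distance to the set of typical graphs by at most two edges. By Azuma's inequality and (13), that distance is whp $o(cN)$ under $Q_\nu$. The same therefore holds under $Q_{\tilde\nu}$.

Under $Q_{\tilde\nu}$, the empirical law of neighbourhoods converges to a Markov chain on the $c$-regular tree. As the cells shrink, its second labels converge to the *liquid chain*. In that chain, each neighbour and its sign are uniform conditioned on $X\le\delta$.

**Step 4: a local test configuration.** On the liquid chain, define messages by $V^0_{i\to j}=S_i$ and

$$W^{r+1}_{i\to j}=-\frac1{\sqrt c}\sum_{l\sim i,\ l\ne j}J_{il}V^r_{l\to i},\qquad V^{r+1}_{i\to j}=\sqrt M\,\frac{W^{r+1}_{i\to j}}{|W^{r+1}_{i\to j}|}.$$

Flipping spins reduces the analysis to $J=1$. Put $b=\sqrt\alpha\,\Pi>1$. We claim that, in probability,

$$\frac{V^r_{i\to j}\cdot S_i}M\to a_r,\qquad\frac{|W^{r+1}_{i\to j}|}{\sqrt M}\to n_r,\qquad\frac{V^r_{i\to j}\cdot V^{r+1}_{i\to j}}M\to q_r,$$

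where $a_0=1$, $q_0=a_1$ and

$$n_r=\sqrt{1+b^2a_r^2},\qquad a_{r+1}=\frac{ba_r}{n_r},\qquad q_{r+1}=\frac{b^2a_ra_{r+1}+q_r}{n_rn_{r+1}}.$$

Argue by induction. By rotation invariance, $V^r_{l\to i}$ is a multiple of $S_l$ plus an isotropic vector orthogonal to $S_l$. Given $S_l$, it is independent of $S_i$. So $V^r_{l\to i}\cdot S_i/\sqrt M$ has mean $-a_r\Pi+o(1)$ and bounded second moment.

Given $S_i$, the incoming messages are independent. Hence $W^{r+1}_{i\to j}\cdot S_i/M\to ba_r$. Their parts orthogonal to $S_i$ are isotropic, so cross terms between different $l$ contribute variance $O(1/M)$ to normalized scalar products. The diagonal terms give the stated recursions.

As $r\to\infty$, we have $a_r^2\to1-b^{-2}$, $n_r\to b$ and $q_r\to1$.

Let $U_i$ be the spin in the direction of $-\sum_{l\sim i}J_{il}V^r_{l\to i}$. Separating the contribution of the edge $ij$ gives, in probability,

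$$\frac{U_i\cdot U_j}{\sqrt M}=\frac{V^{r+1}_{i\to j}\cdot V^{r+1}_{j\to i}}{\sqrt M}-\frac{2q_r}{n_r\sqrt\alpha}+o(1).$$

The first term on the right has mean $-a_{r+1}^2\Pi+o(1)$ and second moment at most $C$. As $r\to\infty$, the limiting means of the two terms add up to

$$-\frac{b+1/b}{\sqrt\alpha}<-\frac2{\sqrt\alpha}.$$

Fix a large $r$. There is $\varepsilon>0$ such that, for every large $\Lambda$ and then large $M$, the edge values of $U$ truncated to $[-\Lambda,\Lambda]$ have mean below $-2/\sqrt\alpha-3\varepsilon$.

This is a bounded local statistic. With small enough cells, Step 3 transfers the bound to a typical graph, with $3\varepsilon$ replaced by $2\varepsilon$. On the liquid chain each $U_i$ is uniform, so the pair law $P_{\rm p}$ of $U$ has second moment at most 2. Lemma 6 then gives $P_{\rm e}(|x|>t)\le C\ln t/t^2$ for large $t$.

Removing the truncation therefore changes the edge mean by at most $C\ln\Lambda/\Lambda$. For large $\Lambda$ this is less than $\varepsilon$, which contradicts (12). ∎

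### 6.4 Jamming

For $\delta\ge0$, take a proper colouring with $k\le M$ colours and point each spin along the axis of its colour. Then every $X_e$ is zero, so both models are satisfiable.

For $\delta<0$, a solution of the twisted model must give $S_i\cdot S_j$ the strict sign $-J_e$ on every edge. Warren's theorem [18] states that $m\ge n$ polynomials of degree $d$ in $n$ variables have at most $(4edm/n)^n$ strict sign patterns. The probability of satisfiability is therefore at most

$$(4ec/M)^{NM}\,2^{-cN/2}.$$

This tends to zero for $\alpha\ge15$ and large $M$, which completes Theorem 2.

In the disorder-free model every solution has $P_{\rm e}((\delta,\infty))=0$. Integrating Lemma 6 over $t$ shows that, for $\alpha\ge2$, whp every solution satisfies

$$\int(x-\delta)_+\,dP_{\rm p}(x)\le\varepsilon_\alpha:=\frac{C\ln\alpha}\alpha.\tag{14}$$

The mean of $P_{\rm p}$ is $|N^{-1}\sum_iS_i|^2/\sqrt M\ge0$. So there is no solution if $\delta<-\varepsilon_\alpha$.

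### 6.5 Entropy of the disorder-free model at large connectivity

The last ingredient says that spins of high entropy cannot have uniformly small scalar products.

**Lemma 7** (Appendix C). *Fix $\delta,y>0$. Let $S,S'$ be independent with law $\mu$ on the sphere, and suppose $\theta=e^{-2D(\mu\|\sigma)/M}>0$. Uniformly in $\mu$, as $M\to\infty$,*

$$\mathbb E\Big(\frac{S\cdot S'}{\sqrt M}-\delta\Big)_+\ge\theta\,\phi(y)-\delta\,(1-\Phi(y))-o(1).$$

Condition (14) confines the empirical law of the spins to a closed set. Apply Lemma 7 with $y^2=2\ln\alpha-10\ln\ln\alpha$. Every law in that set has

$$\theta\le\frac\delta y+\frac{2\varepsilon_\alpha}{\phi(y)}\le\frac\delta y+\frac C{\ln^4\alpha},$$

and also $\theta\le1$. By Sanov's theorem, $F$ is whp at most $\frac12\ln\sup\theta+o(1)$. For $\delta\ge1/\ln\alpha$ this is the upper bound in Theorem 3(2).

For large $\alpha$, such $\delta$ lie outside $\mathcal G$, so $F\gtrsim s_*$. Evaluating (9) at $y=\max(\delta,\sqrt{2\ln\alpha+2\ln\ln\alpha})$ gives the matching lower bound. This completes Theorem 3. ∎

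## 7 Conclusions

At connectivity $c=\alpha M$, a proper colouring occupies a vanishing fraction of the spin components. The effective length of the spins thereby becomes a variational parameter. For symmetric repulsive interactions, this single parameter gives the exact equilibrium free energy of the disorder-free model.

For the hardcore potential, the same mechanism removes the SAT/UNSAT transition from the half-plane $\delta\ge0$. In the twisted model the predicted glass line is a true phase boundary at small positive $\delta$, and is pre-empted at larger $\delta$. None of this contradicts the replica solution of [1] as a description of a metastable isotropic branch.

Several questions remain open. We showed that condensed states attain the free energy, but did not classify typical equilibrium configurations. We did not compute the entropy inside $\mathcal G$ or prove replica symmetry breaking there. For the hardcore model without signs, our upper bound is sharp only as $\alpha\to\infty$. Finally, Lemma 4 uses bilinearity, so interactions among three or more spins need another argument.

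## Appendix A: Proof of Lemma 5

Transport estimates on the sphere were used for a related purpose in [19]. Write $D=D(\pi\|\sigma)$.

**Small $D$.** Write $h(t)=b_Mt+\tilde h(t)$, where $b_M=\mathbb E[\xi_Mg(\xi_M)]$. Then $b_M^2\to R_g'(0)\le\kappa$. Let $\tilde H$ be the operator with kernel $\tilde h$. It vanishes in degrees 0 and 1. If $\bar x$ is the mean of $\pi$, then

$$\|H\pi\|^2=b_M^2|\bar x|^2/M+\|\tilde H\pi\|^2 .$$

Also $|\bar x|^2\le2D$, because $\int e^{v\cdot x}d\sigma\le e^{|v|^2/2}$.

Let $\|u\|_2=1$ and $U=\tilde Hu$. The spherical Laplacian of $U$ is obtained by applying to $u$ the kernel

$$(1-t^2/M)\,\tilde h''(t)-(1-1/M)\,t\,\tilde h'(t).$$

This kernel has bounded $L^2$ norm and also vanishes in degrees 0 and 1. By (S3), both $U$ and its Laplacian have norm at most $C/M$. Hence $\|\nabla U\|_2\le C/M$.

Along a unit-speed great circle $x(s)$, the second derivative of $\tilde h(t)$, with $t=x\cdot y/\sqrt M$, is

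$$\frac{\tilde h''(t)\,(\dot x\cdot y)^2-t\,\tilde h'(t)}M.$$

By Cauchy–Schwarz, the second derivative of $U$ along the circle is at most $C/M$. Taylor's formula along the coupling (S2), together with $\int U\,d\sigma=0$, gives

$$\langle u,\tilde H\pi\rangle=\int U\,d\pi\le C(\sqrt D+D)/M.$$

Therefore

$$\|H\pi\|^2\le\frac{2D}M\Big(b_M^2+\frac{C(1+D)}M\Big).$$

This proves the lemma for $D\le\eta M$, with $\eta>0$ small and fixed.

**Large $D$.** Let $x,x'$ be independent with law $\pi$. By (S1),

$$\|H\pi\|^2=\mathbb ER_g(x\cdot x'/M)+O(1/M).$$

Let $P$ project on the top $\ell$ eigenvectors of $\mathbb E[xx^{\mathsf T}]$, whose trace is $M$. Then $\mathbb E(x\cdot x'-Px\cdot Px')^2\le M^2/\ell$.

Put $r(x)=|Px|^2/M$. The function $R_g$ is continuous on $[-1,1]$ and has non-negative coefficients, and $|Px\cdot Px'|/M\le\sqrt{r(x)r(x')}$. So

$$\|H\pi\|^2\le\mathbb ER_g(r(x))+\varepsilon_\ell+O(1/M),$$

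where $\varepsilon_\ell\to0$ as $\ell\to\infty$.

Under $\sigma$, $r$ has the Beta$(\ell/2,(M-\ell)/2)$ law. Thus $\int(1-r)^{-\gamma M/2}d\sigma\le C(\ell,\gamma)$ for $\gamma<1$ and large $M$. The variational inequality now gives

$$\|H\pi\|^2\le\frac{2\kappa\,(D+\ln C(\ell,\gamma))}{\gamma M}+\varepsilon_\ell+O(1/M).$$

Choose $\gamma>\kappa/\kappa'$, then $\ell$ large, then $M$ large. This proves the lemma for $D\ge\eta M$. ∎

## Appendix B: Proof of Lemma 6

We combine an entropy inequality of the kind studied in [20] with a random projection, as in margin bounds [21].

We may assume that $[-\sqrt M,\sqrt M]$ meets both $I$ and the complement of $I^t$, since otherwise the claim is trivial. Thus $t\le2\sqrt M$. Put

$$\Lambda=\ln(2\alpha(1+t^2)),\qquad d=\lceil20M\Lambda/t^2\rceil.$$

Only finitely many values of $d$ occur. Write $\operatorname{Ent}$ for Shannon entropy. By (4) and a union bound, whp every labelling by $\{\pm1\}^d$ satisfies

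$$\frac c2D(\nu\|\mu\otimes\mu)\le\operatorname{Ent}(\mu)+1.\tag{15}$$

Label each spin by its signs with respect to $d$ random central hyperplanes. For a pair with value $x$, the Hamming distance between the labels is binomial, with success probability $\pi^{-1}\arccos(x/\sqrt M)$. This is monotone in $x$, with slope at least $1/(\pi\sqrt M)$ in modulus.

By Hoeffding's inequality, a threshold on the Hamming distance separates $x\in I$ from $x\notin I^t$ with error probability at most $e^{-dt^2/(2\pi^2M)}\le e^{-\Lambda}$. Fix hyperplanes for which the error fractions over edges and over pairs add up to at most $2e^{-\Lambda}$. Let $\mathcal A$ be the set of label pairs assigned to $I$.

For $t\ge1$ use $\operatorname{Ent}(\mu)\le d\ln2$. For $t<1$ use $\operatorname{Ent}(\mu)\le M\ln(ed/M)$, which bounds the logarithm of the number of regions cut out by the hyperplanes. In both cases (15) gives $D(\nu\|\mu\otimes\mu)\le C\eta(t)$.

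The variational inequality for $\pm\mathbf 1_{\mathcal A}$ gives

$$\nu(\mathcal A)\le2\,\mu^{\otimes2}(\mathcal A)+C\eta(t),\qquad\tfrac12\,\mu^{\otimes2}(\mathcal A)\le\nu(\mathcal A)+C\eta(t).$$

Since $e^{-\Lambda}\le\eta(t)$, both assertions follow. ∎

## Appendix C: Proof of Lemma 7

The lemma is a one-sided relative of the moment–entropy inequalities of [22].

Rescale $S$ to a vector $x$ whose length is an independent copy of the length of a standard Gaussian vector. The differential entropy of $x$ is that of the Gaussian minus $D=D(\mu\|\sigma)$.

Write $x=T(g)$, where $g$ is standard Gaussian and $T$ is the triangular (Knothe) map. Thus $x_l$ depends only on $g_1,\dots,g_l$ and is non-decreasing in $g_l$. The matrix $\Theta=\mathbb E[xg^{\mathsf T}]$ is lower triangular. Integration by parts, Jensen's inequality and the change of variables formula give

$$\Theta_{ll}\ge\exp\mathbb E\ln\partial_lT_l,\qquad\sum_l\mathbb E\ln\partial_lT_l=-D.$$

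Construct $x'$, $g'$ and $\Theta'$ independently for $S'$, using the *reverse* order of coordinates. Then $\Theta'$ is upper triangular. By the arithmetic–geometric mean inequality,

$$\sum_{l,n}\Theta_{ln}\Theta'_{ln}=\sum_l\Theta_{ll}\Theta'_{ll}\ge M\theta .$$

Let $\hat g=\sqrt M\,g/|g|$ and $\hat\Theta=\mathbb E[S\hat g^{\mathsf T}]$. Both $\mathbb E|x-S|^2$ and $\mathbb E|g-\hat g|^2$ are at most 2, and $g-\hat g$ is isotropic. Bessel's inequality therefore gives $\|\hat\Theta-\Theta\|_{\rm HS}\le C$ and $\|\Theta\|_{\rm HS}\le\sqrt M$. Hence

$$\sum_{l,n}\hat\Theta_{ln}\hat\Theta'_{ln}\ge M\theta-C\sqrt M.$$

Put $u=\mathbf 1\{\hat g\cdot\hat g'/\sqrt M>y\}$ and $X=S\cdot S'/\sqrt M$. Expand $\mathbb E[S\mid\hat g]$ and $\mathbb E[S'\mid\hat g']$ in spherical harmonics, and apply (S3) to $\mathbb E[uX]$.

* Degree 0 contributes $\mathbb Eu\,|\mathbb ES|^2/\sqrt M\ge0$.
* Degree 1 contributes $\mathbb E[\xi_M\mathbf 1\{\xi_M>y\}]\,M^{-1}\sum_{l,n}\hat\Theta_{ln}\hat\Theta'_{ln}\ge\theta\phi(y)-o(1)$.
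* The higher degrees contribute at most $2/\sqrt M$ in modulus.

Finally, $(X-\delta)_+\ge u\,(X-\delta)$ and $\mathbb Eu\to1-\Phi(y)$. ∎
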